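# The zero displacement theorem for Bregman projections and Kalton's property (L)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth real Banach space, equipped with the Bregman distance of $\frac1p\|\cdot\|^p$, $1<p<\infty$. We prove that every finite product $R$ of Bregman projections onto nonempty closed convex sets satisfies $\inf_x\|x-Rx\|=0$ if and only if $E$ has Kalton's property (L). Under (L), the conclusion also holds for products of generalized resolvents of maximal monotone operators, provided that each operator has a zero or one has bounded domain. Without (L), it fails for some finite family of bounded sets. Thus Bauschke's zero displacement theorem extends to $\ell^r$, $1<r<\infty$, but not to $L^r[0,1]$ with $r\ne2$. We apply the result to inconsistent split minimization problems and give numerical illustrations.

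**Mathematics Subject Classification.** 47H05, 47H10, 47J25, 46B20.

**Keywords.** Bregman projection, generalized resolvent, minimal displacement, property (L), split variational inclusion.

## 1. Introduction

The split feasibility problem of Censor and Elfving [8] asks for a point of one convex set whose image under a linear operator $A$ lies in another. Moudafi [20] replaced the sets by solution sets of monotone inclusions. Schöpfer, Schuster and Louis [21] treated split feasibility in Banach spaces by means of Bregman projections. Abbas, Gürsoy, Ibrahim and Khan [1] combined these directions in uniformly convex and uniformly smooth spaces. Their algorithm is driven by the residual
$$(I-\Pi_{AK}B^T_\delta)Ax_n$$
of a product of a Bregman projection and a generalized resolvent. They assume that the problem is solvable and that $I-\Pi_{AK}B_\delta^T$ is demiclosed at zero.

If solvability is not known, one must first ask whether such a residual can be made small at all. In other words, does the *minimal displacement*
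$$d(R)=\inf_{x\in E}\|x-Rx\|$$
vanish when $R$ is a product of projections or resolvents?

In Hilbert space, Gubin, Polyak and Raik [12] showed that a product of projections has a fixed point if one of the sets is bounded. Bauschke, Borwein and Lewis [5] conjectured that $d(R)=0$ for arbitrary nonempty closed convex sets. Bauschke [4] proved this *zero displacement conjecture*. His theorem was extended to firmly nonexpansive maps in [6] and made quantitative in [15]. See [9] for a survey, and [17] for the failure of asymptotic regularity in Hadamard spaces.

Bregman projections need not be nonexpansive, so the Hilbert space arguments do not apply to them, even for bounded sets. The composition theory of Bregman strongly nonexpansive operators [18] requires a common fixed point.

In this paper we determine exactly which uniformly convex and uniformly smooth spaces satisfy the zero displacement theorem for Bregman projections. They are the spaces with property (L) (Theorem 2.8). In particular, the answer does not depend on the exponent $p$.

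Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space, $1<p<\infty$ and $\frac1p+\frac1q=1$. Put $f=\frac1p\|\cdot\|^p$ on $E$ and $g=\frac1q\|\cdot\|^q$ on $E^*$. The duality map is $J=\nabla f$, and $J^{-1}=\nabla g$. The duality map of a subspace or quotient $F$ is written $J_F$. A map is called *regular* if it is uniformly continuous on bounded sets.

**Definition 1.1.** The Bregman distance is
$$\triangle_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
The *Bregman projection* $\Pi_Cx$ onto a nonempty closed convex set $C$ is the minimizer of $\triangle_p(x,\cdot)$, equivalently of $f-Jx$, over $C$. The *generalized resolvent* of a maximal monotone operator $T:E\to2^{E^*}$ is $B^T=(J+T)^{-1}J$. If $T$ is the normal cone operator of $C$, then $B^T=\Pi_C$.

**Definition 1.2** (cf. [14])**.** A Banach space has *property (L)* if
$$\limsup_n\|x+\xi_n\|=\limsup_n\|x+\xi_n'\|$$
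for every $x$ and all weakly null sequences with $\lim\|\xi_n\|=\lim\|\xi'_n\|$. A point $x$ at which this fails is called a *witness*.

The witnesses form an open set that does not contain $0$. A witness remains a witness in every closed subspace of finite codimension that contains it, because the distance from a weakly null sequence to such a subspace tends to zero.

We use the following standard facts [3, 22]. The maps $J$ and $J^{-1}$ are regular, odd and positively homogeneous. The functions $f$ and $g$ are uniformly convex on bounded sets. The same holds in closed subspaces and quotients. Each $B^T$ is single valued and everywhere defined.

Uniform convexity also gives *stability of minimizers*. If $\psi$ is convex, $x$ minimizes $f+\psi$, and $x'$ is an $\varepsilon$-minimizer, then $\frac12f(x)+\frac12f(x')-f(\frac{x+x'}2)\le\frac\varepsilon2$. Hence $\|x-x'\|\to0$ as $\varepsilon\to0$, uniformly for $x,x'$ in a bounded set.

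**Lemma 1.3.** *Each $B^T$ is regular. For every $\theta>1$ there is $C$ such that $\|B^Tx\|\le\theta\|x\|+C$ for all $x$.*

*Proof.* Fix $a^*\in Ta$ and put $y=B^Tx$. From $\langle Jx-Jy-a^*,y-a\rangle\ge0$ we get
$$\|y\|^p\le(\|x\|^{p-1}+\|a^*\|)(\|y\|+\|a\|)+\|y\|^{p-1}\|a\|.$$
If $\|y\|\ge\theta\|x\|$, this bounds $\|y\|$ by a constant. For $y'=B^Tx'$, monotonicity gives $\langle Jy-Jy',y-y'\rangle\le\langle Jx-Jx',y-y'\rangle$, and regularity follows. □

**Lemma 1.4.** *Let $E$ be infinite dimensional with property (L).*

1. *There is a function $N_E(x,s)$, strictly increasing in $s\geq 0$, such that $\|x+\xi_i\|\to N_E(x,s)$ for every bounded weakly null net with $\|\xi_i\|\to s$.*
2. *The dual $E^*$ has property (L).*

*Proof.* (1) For sequences, apply (L) to subsequences. For nets, the case $s=0$ is trivial, and otherwise we may normalize so that $\|\xi_i\|=s$. The claim then follows from the Eberlein–Šmulian theorem: a point in the weak closure of a bounded subset of $E$ is the weak limit of a sequence from that subset.

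The function $N_E(x,\cdot)$ is convex. Weak lower semicontinuity and uniform convexity give $N_E(x,s)>\|x\|=N_E(x,0)$ for $s>0$. So it is strictly increasing.

(2) Take limits along a free ultrafilter on $\mathbb N$. For a weakly null sequence $\zeta=(\zeta_n)$ in $E^*$, let $m(\zeta)$ be the supremum of $\lim\langle\zeta_n,\xi_n\rangle$ over bounded sequences with $\xi_n\rightharpoonup0$ and $\|\xi_n\|\to1$ along the ultrafilter. Every bounded sequence in $E$ splits into its weak limit and a weakly null part. Hence
$$\lim\|w+\zeta_n\|=\sup\{\langle w,x\rangle+s\,m(\zeta):N_E(x,s)\le1\}.$$
For $w=0$ this reads $\lim\|\zeta_n\|=c\,m(\zeta)$, where $c\in[1,2]$ depends only on $E$. Thus $\lim\|w+\zeta_n\|$ depends only on $w$ and $\lim\|\zeta_n\|$. □

**Lemma 1.5.**

1. ([13]) *Every normalized basic sequence $(\zeta_n)$ in a uniformly convex and uniformly smooth space satisfies $\|\sum a_n\zeta_n\|\le C(\sum|a_n|^r)^{1/r}$ for some $C$ and some $r>1$.*
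2. ([7]) *Suppose that each $k\in\mathbb N$ is assigned a set $\Gamma(k)\subset\mathbb N\setminus\{k\}$ with at most $D$ elements. Then $\mathbb N$ splits into at most $2D+1$ classes, none containing both an integer $k$ and an element of $\Gamma(k)$.*
3. ([19]) *A bounded uniformly continuous real function on a subset of a metric space has a bounded uniformly continuous extension to the whole space.*

## 2. Main results

The first lemma rests on the following observation. Under (L), a resolvent cannot increase the asymptotic distance from $Jx_i$ to its weak limit. One can therefore argue as for Darbo's set contractions [11].

**Lemma 2.1.** *Let $E$ have property (L), let $T_1,\dots,T_m$ be maximal monotone, and put $R=B^{T_m}\cdots B^{T_1}$. Then $\lambda R$ has a fixed point for every $\lambda\in(0,1)$.*

*Proof.* By Lemma 1.3, $\lambda R$ maps some closed ball about $0$ into itself. For a finite dimensional subspace $F$ we have $\|\Pi_Fx\|\le\|x\|$. So Brouwer's theorem gives a fixed point $x_0^F$ of $\lambda\Pi_FR$ in that ball. This settles the case $\dim E<\infty$.

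Otherwise put $x_i^F=B^{T_i}x_{i-1}^F$ for $1\le i\le m$, and $x_{m+1}^F=\Pi_Fx_m^F$. Take limits along an ultrafilter refining the order filter of the subspaces $F$. Write
$$Jx_i^F=w_i+\zeta_i^F,\qquad \zeta_i^F\rightharpoonup0,\qquad s_i=\lim\|\zeta_i^F\|.$$
We claim that
$$\lim\langle\zeta_{i-1}^F-\zeta_i^F,x_i^F\rangle\ge0\qquad(1\le i\le m+1).\tag{2.1}$$
Put $u^F=Jx_{i-1}^F-Jx_i^F$. For $i\le m$, take the iterated limit in $\langle u^F-u^{F'},x_i^F-x_i^{F'}\rangle\ge0$. The result is twice the left side of (2.1). For $i=m+1$, the functional $u^F$ vanishes on $F$. Hence $w_m=w_{m+1}$, and (2.1) holds with equality.

Convexity gives
$$g(w_i+\zeta_{i-1}^F)\ge g(w_i+\zeta_i^F)+\langle\zeta_{i-1}^F-\zeta_i^F,x_i^F\rangle .$$
By (2.1) and Lemma 1.4, $N_{E^*}(w_i,s_{i-1})\ge N_{E^*}(w_i,s_i)$, and so $s_{i-1}\ge s_i$. Since $s_0=\lambda^{p-1}s_{m+1}$, all the $s_i$ vanish. Thus $x_i^F\to J^{-1}w_i$ in norm. By continuity and the equality $w_m=w_{m+1}$, the point $J^{-1}w_0$ is fixed by $\lambda R$. □

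The converse takes more work. We first show that, when (L) fails, products of projections can perform proximal steps whose length is an arbitrary nonnegative regular function of the input. We then use such steps to amplify a noncompact curve.

**Definition 2.2.** Let $F$ be a closed subspace of $E$. A regular map $\Phi:F^*\to F^*$ is *attainable* if, for every bounded $U\subset E$ and every $\varepsilon>0$, some finite product $R$ of Bregman projections in $E$ satisfies
$$\|(JRx)|_F-\Phi((Jx)|_F)\|\le\varepsilon\qquad(x\in U).$$

Three rules follow from the definition and Lemma 1.3.

- **(A1)** Compositions of attainable maps are attainable.
- **(A2)** Let $F'\subset F$, and let $\Psi$ be regular on $F'^*$. Suppose that, on each bounded subset of $F^*$, the map $w\mapsto\Psi(w|_{F'})$ is a uniform limit of maps $w\mapsto\Phi(w)|_{F'}$ with $\Phi$ attainable. Then $\Psi$ is attainable. The case $F'=F$ is included.
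- **(A3)** For nonempty closed convex $C\subset F$, the map $w\mapsto J_F(\arg\min_C(f-w))$ is attainable.

Let $\mathcal C(F)$ be the set of real convex functions on $F$ that are bounded on bounded sets. For $\psi\in\mathcal C(F)$ put $P_\psi w=J_F(\arg\min_F(f+\psi-w))$. Thus
$$w'=P_\psi w\iff w-w'\in\partial\psi(J_F^{-1}w').\tag{2.2}$$
By stability of minimizers, $(w,\kappa)\mapsto P_{\kappa\psi}w$ is regular on $F^*\times[0,\infty)$. On any bounded set of pairs $(w,\kappa)$ we may assume $\psi\ge0$, by passing to $\max(\psi+K,0)$ with $K$ large.

**Lemma 2.3.** *Let $\ell\in F^*$ and $b\in F$ satisfy $\ell(b)=1$. Put $F'=\ker\ell$, let $0\le\psi\in\mathcal C(F')$, and define*
$$C_\delta=\{x+\delta\sigma b:x\in F',\ \sigma\ge\psi(x)\}.$$
*Let $z_\delta$ minimize $f-(w-\delta^{-1}\kappa\ell)$ over $C_\delta$. Then $(J_Fz_\delta)|_{F'}\to P_{\kappa\psi}(w|_{F'})$ as $\delta\downarrow0$, uniformly for $w$ in bounded sets and $\kappa$ in compact subsets of $(0,\infty)$.*

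*Proof.* The objective equals $(f-w)(x+\delta\sigma b)+\kappa\sigma$. Write $z_\delta=x_\delta+\delta\sigma_\delta b$. Comparison with $(x,\sigma)=(0,\psi(0))$ bounds $z_\delta$ and $\sigma_\delta$.

Now compare with $(x,\psi(x))$, where $x$ minimizes $f+\kappa\psi-w$ on $F'$. This shows that $x_\delta$ is an $O(\delta)$-minimizer of that function. Hence $z_\delta\to x$ uniformly. □

**Lemma 2.4.** *If $E$ fails (L), then it has a closed subspace $F$ that fails (L) and for which the maps*
$$w\mapsto w+\varphi(w)z\tag{2.3}$$
*and*
$$w\mapsto P_{\varphi(w)\psi}(w)\tag{2.4}$$
*are attainable on $F^*$. Here $z\in F^*$, $\psi\in\mathcal C(F)$ and the regular real function $\varphi$ are arbitrary, with $\varphi\ge0$ in (2.4).*

*Proof.* Fix a witness $x$. We pass to a hyperplane four times, always keeping a witness. We write $(y\otimes\ell)w=\langle w,y\rangle\ell$.

**Step one: proximal maps.** Let $F_1=\ker\ell_1$ be a hyperplane of $E$ containing $x$. Projection onto $\{\ell_1=-\varrho\}$ changes $w\in E^*$ into $w-\mu\ell_1$ for a scalar $\mu$. By homogeneity and continuity at $0$, we have $\mu/\varrho^{p-1}\to c>0$ as $\varrho\to\infty$, uniformly on bounded sets.

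Follow this by the projection onto $C_\delta$, with $\delta=(c\varrho^{p-1})^{-1}$. Lemma 2.3 and (A2) show that $P_\psi$ is attainable on $F_1^*$ for all $\psi\in\mathcal C(F_1)$. The same argument applies to every further hyperplane. Linear functions $\psi$ give all translations.

**Step two: linear maps.** Write $J_*=J_{F_1}^{-1}$. Fix $v,\ell\in F_1^*$ with $\ell\ne0$, and put $y=J_*(v+\ell)-J_*v$. Then $\langle\ell,y\rangle>0$. We show that
$$I-c\,y\otimes\ell\quad\text{is attainable for }0\le c\le1/\langle\ell,y\rangle.\tag{2.5}$$

For $\psi=\frac\varepsilon2\ell(\cdot)^2$, relation (2.2) gives $P_\psi w=w-\varepsilon\langle\ell,J_*w\rangle\ell+o(\varepsilon)$, uniformly on bounded sets. Composing such maps with translations gives attainable maps $w-\varepsilon\varphi(w)\ell+o(\varepsilon)$ for every finite sum
$$\varphi(w)=c_0+\sum_{j\ge1}c_j\langle\ell,J_*(w+v_j)\rangle,\qquad c_j\ge0\ \ (j\ge1).$$
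These sums approximate $\langle w,y\rangle$ uniformly on bounded sets. Indeed, they include the Riemann sums of
$$\begin{aligned}&\varrho^{2-q}\int_0^1\langle\ell,J_*(w+\varrho v+s\varrho\ell)-J_*(\varrho v+s\varrho\ell)\rangle\,ds\\&\qquad=\varrho\,[g(v+\ell+w/\varrho)-g(v+\ell)]-\varrho\,[g(v+w/\varrho)-g(v)],\end{aligned}$$
and this expression tends to $\langle w,y\rangle$ uniformly on bounded sets as $\varrho\to\infty$.

So, given a bounded set and $\eta>0$, for all small $\varepsilon$ there is an attainable map within $\eta\varepsilon$ of $I-\varepsilon\,y\otimes\ell$ on that set. Iterate it $\lfloor t/\varepsilon\rfloor$ times, having chosen the set large enough to contain the iterates. The accumulated error is at most $\eta te^{t\|y\|\|\ell\|}$. Hence $\exp(-t\,y\otimes\ell)$ is attainable for all $t\ge0$, which gives (2.5).

Next we claim that there are $v,\ell$ with $\ell(x)=0$ such that
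$$y=J_*\ell\quad\text{and}\quad y'=J_*(v+\ell)-J_*v\quad\text{are linearly independent.}$$
Suppose not, and work in $F_1$. Let $u\ne0$ satisfy $\langle Ju,x\rangle=0$. Then $J_*(Jx+sJu)=x+\sigma(s)u$, where $\sigma$ is continuous, increasing and onto $\mathbb R$. Therefore $\langle J(x+\sigma u),x\rangle=\|x\|^p$ for every real $\sigma$. Homogeneity and integration in $\tau$ give
$$\|\tau x+u\|^p=|\tau|^p\|x\|^p+\|u\|^p,$$
and consequently $\langle Jx,u\rangle=0$.

By minimizing $\|\xi-\tau x\|$ over $\tau$, every $\xi\in F_1$ can be written as $\tau x+u$ with $\langle Ju,x\rangle=0$. Then $\tau=\langle Jx,\xi\rangle/\|x\|^p$. So $\|x+\xi_n\|^p-\|\xi_n\|^p\to\|x\|^p$ for every weakly null sequence. This is impossible for a witness, and the claim follows.

Put $F_2=\ker\ell\subset F_1$. For $z\in F_1^*$ and small $\mu>0$ let
$$y_\mu=J_*(v+\ell+\mu z)-J_*v,\qquad d_\mu=y_\mu-\frac{\langle\ell,y_\mu\rangle}{\langle\ell,y\rangle}\,y\in F_2 .$$
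As $\mu\to0$, the vector $d_\mu$ tends to a vector $d\ne0$ that does not depend on $z$. By (2.5), the map
$$\bigl(I-c\,y_\mu\otimes(\ell+\mu z)\bigr)\Bigl(I-\frac{y\otimes\ell}{\langle\ell,y\rangle}\Bigr)$$
is attainable for small $c>0$. On $F_2^*$ it induces $I-c\mu\,d_\mu\otimes z|_{F_2}$. Taking powers and limits, we find that $\exp(-d\otimes z)$ is attainable for *every* $z\in F_2^*$. In particular, the following maps are attainable on $F_2^*$:
$$I+d\otimes z\ \text{ if }\langle z,d\rangle=0,\qquad I-d\otimes\ell_3\ \text{ if }\langle\ell_3,d\rangle=1.\tag{2.6}$$

**Step three: the maps (2.3).** Move the witness slightly within $F_2$ so that $x\notin\mathbb Rd$. Choose $\ell_3\in F_2^*$ with $\ell_3(x)=0$ and $\ell_3(d)=1$, and put $F_3=\ker\ell_3$. Restriction is an isomorphism from $d^\perp\subset F_2^*$ onto $F_3^*$. The map $I-d\otimes\ell_3$ sends $w$ to the element of $d^\perp$ with the same restriction. It therefore suffices to approximate (2.3) for $z\in d^\perp$ and $w$ in a ball $U\subset d^\perp$.

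Let $\pi:F_2\to Y=F_2/\mathbb Rd$ be the quotient map. Then $Y^*=d^\perp$, and $\pi J_{F_2}^{-1}w=J_Y^{-1}w$ for $w\in d^\perp$. Following the idea of Cepedello Boiso [10], put
$$\varphi_n(\xi)=\inf_{w'\in U}\{\varphi(w')+n\triangle_p(J_Y^{-1}w',\xi)\}\qquad(\xi\in Y).$$
By uniform convexity, $\varphi_n(J_Y^{-1}w)\to\varphi(w)$ uniformly on $U$. Moreover $\varphi_n=\psi_1-\psi_2$, where $\psi_1=\frac np\|\cdot\|^p$ and $\psi_2\in\mathcal C(Y)$ is a supremum of affine functions.

For $K>0$ define $\psi\in\mathcal C(F_2)$ by
$$\psi=\tfrac12(K\psi_1\circ\pi+K'+\ell_3)_+^2+\tfrac12(K\psi_2\circ\pi+K'-\ell_3)_+^2 .$$
Choose $K'$ so large that both brackets are positive on the unit neighbourhood of $J_{F_2}^{-1}U$. There, the derivative of $\psi$ in the direction $d$ is $K\varphi_n\circ\pi+2\ell_3$. By (2.2), as $\varepsilon\to0$ we have $P_{\varepsilon\psi}w=w+O(\varepsilon)$ and
$$\langle P_{\varepsilon\psi}w,d\rangle=-\varepsilon\bigl[K\varphi_n(J_Y^{-1}w)+2\ell_3(J_{F_2}^{-1}w)+o(1)\bigr],$$
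uniformly on $U$.

Now apply $I-(K\varepsilon)^{-1}d\otimes z$, which is attainable by (2.6). Let $\varepsilon\to0$, then $K\to\infty$, and then $n\to\infty$. We obtain (2.3) on $F_3^*$.

**Step four: the maps (2.4).** Let $F=\ker\ell_4$ be a hyperplane of $F_3$ containing $x$. The maps (2.3) pass to $F^*$ by (A2). For (2.4), first apply
$$w\mapsto w-\delta^{-1}(\varphi(w|_F)+\kappa_0)\ell_4$$
on $F_3^*$, and then project onto $C_\delta$. Use Lemma 2.3, letting $\delta\downarrow0$ and then $\kappa_0\downarrow0$. □

Taking $\psi=f$ in (2.4) and passing to a limit, we see that $w\mapsto\varphi(w)w$ is attainable for every regular $\varphi$ with values in $[0,1]$.

In the next three lemmas, $E$ fails (L) and $F$ is given by Lemma 2.4. By Lemma 1.4, $F^*$ also fails (L). After scaling and passing to subsequences, we obtain $0\ne v\in F^*$, normalized weakly null sequences $(\alpha_n)$ and $(\beta_n)$ in $F^*$, and numbers $c>\|v\|$ and $G>1$ such that
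$$\|v+G\alpha_n\|\le c\le\|v+\beta_n\|\qquad\text{for all }n.$$
Let $S_0$ and $S_1$ be the Minkowski functionals of $\{w:\|w\|\le c\}$ and $\{w:\|v+w\|\le c\}$. Both are Lipschitz and equivalent to the norm, and
$$S_1(\alpha_n)\le1/G,\qquad S_1(\beta_n)\ge1.\tag{2.7}$$

By Mazur's selection argument [2, §1.5], we may choose unit vectors $v_0,v_1,v_2$ and further subsequences so that
$$v,\ v_0,\ v_1,\ v_2,\ \alpha_0,\ \beta_0,\ \alpha_1,\ \beta_1,\dots$$
is a basic sequence. Extend its coordinate functionals to $F^*$, with norms at most $\Lambda$, where $\Lambda\ge1$.

We use the following terminology.

- A *track* is a bounded Lipschitz map $\gamma:[0,\infty)\to F^*$ with $\inf\|\gamma\|>0$, such that $\gamma(t)$ is a nonnegative combination of the vectors $\alpha_n,\beta_n$ with $|n-t|\le1$. The piecewise affine maps $\alpha(t)$ and $\beta(t)$ with $\alpha(n)=\alpha_n$ and $\beta(n)=\beta_n$ are tracks.
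- A *load of size $\rho$* is a family $(r_i,t_i,z_i)_{i\in I}$ in $[0,1]\times[0,\infty)\times F^*$ with $\|z_i\|\le\rho$, such that, for some $\nu>0$, the $v_0,v_1,v_2$ coordinates of every $z_i$ are $\nu(1,\cos t_i,\sin t_i)$.
- For tracks, $\gamma\rightsquigarrow\gamma'$ means that there is $\rho>0$ with the following property. For every load of size $\rho$ and every $\varepsilon>0$, some attainable $\Phi$ satisfies
$$\bigl\|\Phi\bigl(r_i(\gamma(t_i)+z_i)\bigr)-r_i(\gamma'(t_i)+z_i)\bigr\|\le\varepsilon\qquad(i\in I).$$

The relation $\rightsquigarrow$ is transitive: choose the second map first and use its regularity. The three prescribed coordinates of a load allow us to recover $r_i$ and $t_i$, as the next lemma shows.

**Lemma 2.5.** *Let $\gamma$ be a track, let $24\Lambda\rho<\inf\|\gamma\|$, and fix a load of size $\rho$. Put*
$$w_i=r_i(\gamma(t_i)+z_i+z_i'+\sigma_iv),$$
*where $(\sigma_i)$ is bounded, $z_i'\in\operatorname{span}\{\alpha_n,\beta_n:n\geq0\}$ and $\|z_i'\|\le\rho$. For every bounded uniformly continuous $\phi:[0,\infty)\to[0,\infty)$, there is a regular $\varphi\ge0$ on $F^*$ with $\varphi(w_i)=r_i\phi(t_i)$ for all $i$.*

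*Proof.* Consider sequences of indices $i,j$ with $\|w_i-w_j\|\to0$. By Lemma 1.5(3), it suffices to prove that $r_i\phi(t_i)-r_j\phi(t_j)\to0$. The $v_0$ coordinate gives $r_i-r_j\to0$. So we may assume that $r_i$ stays away from $0$, and then $w_i/r_i-w_j/r_j\to0$.

The vector $\gamma(t_i)$ has at most six nonzero coordinates. One of them is therefore at least $\frac16\inf\|\gamma\|>4\Lambda\rho$. Eventually the same coordinate of $\gamma(t_j)$ is nonzero, and hence $|t_i-t_j|\le2<\pi$. The $v_1$ and $v_2$ coordinates now give $t_i-t_j\to0$. □

**Lemma 2.6.** *Let $S\in\{S_0,S_1\}$. Let $\gamma,\gamma'$ be tracks with $S(\gamma'(t))\le\theta S(\gamma(t))$ for all $t$, where $\theta<1$. Then $\gamma\rightsquigarrow\gamma'$.*

*Proof.* Put $v'=0$ if $S=S_0$, and $v'=v$ if $S=S_1$. For $0\le s\le1$ define
$$\gamma_s=\bigl[(1-s)S(\gamma)+sS(\gamma')\bigr]\,\frac{(1-s)\gamma+s\gamma'}{S((1-s)\gamma+s\gamma')}.$$
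The denominator is bounded away from zero because all coordinates are nonnegative. So the $\gamma_s$ are tracks with uniform bounds, and $\gamma_s(t)$ is $C$-Lipschitz in $s$ for some $C$. It suffices to prove $\gamma_s\rightsquigarrow\gamma_{s+h}$ for all $h>0$ below a threshold independent of $s$. Put
$$u(t)=\frac{\gamma_s(t)-\gamma_{s+h}(t)}h,\qquad W(t)=\gamma_s(t)+S(\gamma_s(t))v' .$$

If $S(w')\le S(w)$, then $\|w+S(w)v'\|=cS(w)$ and
$$\|w'+S(w)v'\|\le cS(w)-(c-\|v'\|)(S(w)-S(w')).$$
Apply this with $w=\gamma_s(t)$ and $w'=\gamma_{s+h}(t)$, and pair with $J_F^{-1}W(t)$. This gives $\eta>0$, independent of $s,h,t$, such that
$$\|u(t)\|\le C,\qquad\langle u(t),J_F^{-1}W(t)\rangle\ge4\eta.\tag{2.8}$$

Choose $\rho>0$, independent of $s$ and $h$, so that Lemma 2.5 applies to every $\gamma_s$ and
$$\|w-W(t)\|\le3\rho\ \Longrightarrow\ \|J_F^{-1}w-J_F^{-1}W(t)\|\le\eta/C.\tag{2.9}$$
Let $Ch\le\rho$, and fix a load of size $\rho$.

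Take $\mu>0$ so small that $\|W(t)-W(t')\|\le\rho$ whenever $|t-t'|\le\mu$. For $k\ge0$ put
$$\phi_k(t)=(1-|t/\mu-k|)_+,\qquad u_k=u(k\mu),\qquad x_k=J_F^{-1}W(k\mu).$$
By Lemma 1.5(1), for each $\eta'>0$ the number of $n$ with $|\langle\alpha_n,x_k\rangle|+|\langle\beta_n,x_k\rangle|>\eta'$ is bounded independently of $k$. Each $u_l$ has bounded coordinates, supported where $|n-l\mu|\le1$. Hence the number of $l$ with $\langle u_l,x_k\rangle>\eta$ is also bounded independently of $k$.

Lemma 1.5(2) now splits the indices into finitely many nonempty classes $K_1,\dots,K_N$ such that distinct $k,l$ in one class satisfy $|k-l|\ge2$ and $\langle u_l,x_k\rangle\le\eta$. Define the Lipschitz convex functions
$$\psi_j(x)=\sup_{k\in K_j}\langle u_k,x\rangle .$$
Let $k\in K_j$ and $\|w-W(k\mu)\|\le3\rho$. By (2.8) and (2.9), the value of $u_k$ at $J_F^{-1}w$ is at least $3\eta$. Every other $u_l$ with $l\in K_j$ has value at most $2\eta$ there. Therefore
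$$u_k\in\partial\psi_j\bigl(J_F^{-1}(rw)\bigr)\qquad(r\ge0).\tag{2.10}$$

For $0\le j\le N$ put
$$w_i^j=r_i\Bigl(W(t_i)+z_i-h\sum_{k\in K_1\cup\dots\cup K_j}\phi_k(t_i)u_k\Bigr).$$
By Lemma 2.5, a map of the form (2.3) sends each $r_i(\gamma_s(t_i)+z_i)$ to $w_i^0$. The same lemma gives regular functions $\varphi_j\ge0$ with
$$\varphi_j(w_i^{j-1})=r_ih\sum_{k\in K_j}\phi_k(t_i).$$
At most one term of this sum is nonzero. For its index $k$, the bracket defining $w_i^j$ is within $3\rho$ of $W(k\mu)$. So, by (2.2) and (2.10), the map (2.4) built from $\varphi_j$ and $\psi_j$ sends $w_i^{j-1}$ exactly to $w_i^j$.

Finally, subtract $r_iS(\gamma_s(t_i))v'$ by another map (2.3). We reach
$$r_i\Bigl(\gamma_s(t_i)+z_i-h\sum_k\phi_k(t_i)u_k\Bigr).$$
As $\mu\to0$, this tends to $r_i(\gamma_{s+h}(t_i)+z_i)$ uniformly in $i$. □

Each use of Lemma 2.6 decreases one of the two gauges. By (2.7), alternating between them can increase both.

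**Lemma 2.7.** *For any two tracks, $\gamma\rightsquigarrow\gamma'$.*

*Proof.* Put $\omega(w)=S_1(w)/\|w\|$, and choose $L$ with $L^{-1}\le\omega\le L$. Fix $\theta<1$ with $\theta^2G>1$. For an integer $M$ and $1\le j\le M$, let
$$\chi_j(t)=\lfloor t\rfloor+\min\{1,(M(t-\lfloor t\rfloor)-j+1)_+\}.$$
Then $a_j=\alpha\circ\chi_j$ and $b_j=\beta\circ\chi_j$ are tracks. For each $t$, all but at most one of the numbers $\chi_j(t)$ are integers.

Starting from $\gamma^0=\gamma$, define tracks by
$$\tilde\gamma^j=\theta\|\gamma^{j-1}\|\frac{b_j}{\|b_j\|},\qquad \gamma^j=\theta S_1(\tilde\gamma^j)\frac{a_j}{S_1(a_j)}.$$
Lemma 2.6 gives $\gamma^{j-1}\rightsquigarrow\tilde\gamma^j\rightsquigarrow\gamma^j$. Also
$$\|\gamma^j\|=\theta^2\|\gamma^{j-1}\|\,\omega(b_j)/\omega(a_j).$$
The last ratio is always at least $L^{-2}$. By (2.7), it is at least $G$ when $\chi_j(t)$ is an integer. Hence
$$\|\gamma^M(t)\|\ge\theta^{2M}G^{M-1}L^{-2}\|\gamma(t)\|.$$
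For large $M$ this exceeds $2\|\gamma'(t)\|$ for all $t$. Then $\gamma^M\rightsquigarrow\gamma'$ by Lemma 2.6. □

We can now state and prove the characterization.

**Theorem 2.8.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space, and let $1<p<\infty$. The following are equivalent.*

**(a)** *$E$ has property (L).*

**(b)** *$d(B^{T_m}\cdots B^{T_1})=0$ for every finite family of maximal monotone operators such that either each $T_i$ has a zero or some $T_i$ has bounded domain.*

**(c)** *$d(\Pi_{C_m}\cdots\Pi_{C_1})=0$ for every finite family of nonempty closed convex sets.*

**(d)** *$d(\Pi_{C_m}\cdots\Pi_{C_1})=0$ for every finite family of nonempty bounded closed convex sets.*

*Proof.* The implications (b)⇒(c)⇒(d) are immediate. The rest of the proof has three steps.

**Step one.** We prove (a)⇒(b).

Let $R$ be the product. For $\lambda\in(0,1)$, Lemma 2.1 gives $x_0=\lambda Rx_0$. With $\varrho=\|x_0\|$ we have
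$$\|x_0-Rx_0\|=(\lambda^{-1}-1)\varrho .$$
We are done if $\varrho$ stays bounded along some sequence $\lambda\to1$. This is so when some $T_i$ has bounded domain, since $R$ then has bounded range.

Suppose instead that $\varrho\to\infty$ and $0\in T_ia_i$ for each $i$. Put $x_i=B^{T_i}x_{i-1}$ and $y_i=x_i/\varrho$. The $y_i$ stay bounded by Lemma 1.3. Monotonicity gives $\langle Jy_{i-1}-Jy_i,y_i-a_i/\varrho\rangle\ge0$, while
$$\langle Jy_{i-1}-Jy_i,y_i\rangle=\tfrac1q(\|y_{i-1}\|^p-\|y_i\|^p)-\triangle_p(y_{i-1},y_i).$$
Summing over $i$, we obtain
$$\frac{\lambda^{-p}-1}q+\sum_i\triangle_p(y_{i-1},y_i)\le\frac1\varrho\sum_i\|a_i\|\,\|Jy_{i-1}-Jy_i\| .$$
The right side tends to zero, so $y_{i-1}-y_i\to0$. By regularity of $J$, the right side is then $o(1/\varrho)$. Hence $(\lambda^{-1}-1)\varrho\to0$.

**Step two.** Suppose that $E$ fails (L). We construct an attainable map $\Psi$ on $F^*$ with $\|\Psi\|\le2$ and $\inf_w\|w-\Psi w\|>0$.

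The idea of sliding along an infinite polygon comes from Lin and Sternfeld [16]. Put $\lambda=(400\Lambda^2)^{-1}$. By Lemma 2.7, $\lambda\alpha\rightsquigarrow\alpha$, with some associated size $\rho$. Fix $0<\delta\le\rho$ such that $\tau:=84\Lambda^2\delta\le1$.

For every $t\ge0$, some $\alpha_n$ coordinate with $n\ge1$ increases by at least $\tau/3$ from $\alpha(t)$ to $\alpha(t+\tau)$. This is clear if $(t,t+\tau)$ contains no integer. If it contains $n$, put $s=t+\tau-n$. Then the coordinates $n$ and $n+1$ change by $\tau-2s$ and $s$, and one of these numbers is at least $\tau/3$. Consequently,
$$\|\alpha(t+\tau)-r\alpha(t)-(1-r)\alpha(0)\|\ge28\Lambda\delta\qquad(0\le r\le1).\tag{2.11}$$

Let $Q$ be the linear projection of $F^*$ that deletes the $v_0,v_1,v_2$ coordinates, and let $Z$ be its range. For $w\in Z$ put
$$D(w)=\delta^{-1}\operatorname{dist}\bigl(w,\alpha([0,\infty))\bigr).$$
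Write $\alpha_n^*$ for the $\alpha_n$ coordinate. On the tube $\{D<3\}$ define
$$m_n(w)=(\alpha_n^*(w)-3\Lambda\delta)_+,\qquad t_0(w)=\frac{\sum_n n\,m_n(w)}{\sum_n m_n(w)}.$$

Suppose that $\|w-\alpha(t)\|<3\delta$. Only $n=\lfloor t\rfloor$ and $n=\lfloor t\rfloor+1$ can contribute to these sums, and $|m_n(w)-\alpha_n^*(\alpha(t))|\le6\Lambda\delta$. So the denominator is at least $\frac12$, and $|t_0(w)-t|\le12\Lambda\delta$. Since $\alpha$ is $2$-Lipschitz,
$$\|w-\alpha(t_0(w))\|\le27\Lambda\delta.\tag{2.12}$$
Two sufficiently close points of the tube share a contributing index. It follows that $t_0$ is uniformly continuous on the tube.

Define $r(w)$ and $t(w)$ as follows.

| | $D\le1$ | $1\le D\le2$ | $2\le D<3$ | $D\ge3$ |
|---|---|---|---|---|
| $r$ | $1$ | $1$ | $3-D$ | $0$ |
| $t$ | $t_0+\tau$ | $(t_0+(3-2D)\tau)_+$ | $(t_0-\tau)_+$ | $0$ |

Put $\Psi_0(w)=r\alpha(t)+(1-r)\alpha(0)$. Then
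$$\|w-\Psi_0(w)\|\ge\delta\qquad(w\in Z).\tag{2.13}$$
If $D\le1$, or if $2<D<3$ and $t>0$, this follows from (2.11) and (2.12). In all other cases $\Psi_0(w)$ lies on the track $\alpha$ and $D\ge1$.

It remains to approximate $\Psi_0\circ Q$ by an attainable map. On the tube we have $\|w-\alpha(t(w))\|\le200\Lambda^2\delta$. Put
$$z_w=\lambda\bigl(w-\alpha(t)\bigr)+\lambda\delta\bigl(v_0+(\cos t)v_1+(\sin t)v_2\bigr),$$
omitting the first term outside the tube. The first term has norm at most $\delta/2$, so $(r(w),t(w),z_w)_{w\in Z}$ is a load of size $\rho$. Apply the following attainable maps in order.

1. Apply $Q$, which is a composition of three maps (2.3). Call the result $w\in Z$.
2. Add $\delta(v_0+(\cos t)v_1+(\sin t)v_2)$ by three maps (2.3). Here $\cos t$ and $\sin t$ are extended from the tube to $Z$ by Lemma 1.5(3), and then composed with $Q$.
3. Multiply by $\lambda\,r\circ Q$. The result is $r(\lambda\alpha(t)+z_w)$.
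4. Use $\lambda\alpha\rightsquigarrow\alpha$ to obtain $r(\alpha(t)+z_w)$, up to an arbitrarily small uniform error.
5. Add $(1-r)\alpha(0)$, reading $r$ from the $v_0$ coordinate $\lambda\delta r$, and then apply $Q$. This is a fixed continuous affine map composed of maps (2.3).

Without the error in item 4, the output would be within $\delta/2$ of $\Psi_0(w)$. We thus obtain an attainable map $\Psi:F^*\to Z$ with $\|\Psi-\Psi_0\circ Q\|\le3\delta/4$ everywhere. In particular $\|\Psi\|\le2$. By (2.13),
$$\|w-\Psi w\|\ge\frac{\|Qw-\Psi w\|}{\|Q\|}\ge\frac\delta{4\|Q\|}=:2\varepsilon\qquad(w\in F^*).$$

**Step three.** We deduce that (d) fails.

Let $C=\{x\in F:\|x\|^{p-1}\le3\}$, and let $U$ be its unit neighbourhood in $E$. Choose a product $R$ of Bregman projections such that
$$\|(JRx)|_F-\Psi((Jx)|_F)\|\le\varepsilon\qquad(x\in U).$$
For $x\in U$, the point $J_F^{-1}((JRx)|_F)$ lies in $C$, so it equals $\Pi_CRx$. Hence $\|Jx-J\Pi_CRx\|\ge\varepsilon$. Since $J$ is regular, $\|x-\Pi_CRx\|$ has a positive lower bound on $U$. Outside $U$ it is at least $1$.

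The intermediate images of $U$ under the factors of $R$ are bounded. So intersecting each of their convex sets with a large ball leaves $R$ unchanged on $U$. All the sets are now bounded, and $d(\Pi_CR)>0$. □

**Corollary 2.9.** *Let $1<p,r<\infty$.*

1. *Assertions (b)–(d) hold in Hilbert spaces and in all closed subspaces of $\ell^r$.*
2. *If $r\ne2$, they fail in $\ell^2\oplus_r\ell^2$, in $L^r[0,1]$, and in the Schatten $r$-class on $\ell^2$.*

*Proof.* In $\ell^r$, weakly null sequences satisfy $\|x+\xi_n\|^r-\|\xi_n\|^r\to\|x\|^r$. Hilbert spaces satisfy the same relation with $r=2$. This gives (L).

In $\ell^2\oplus_r\ell^2$, for $n\ge2$,
$$\|(e_1,0)+(e_n,0)\|=2^{1/2},\qquad\|(e_1,0)+(0,e_n)\|=2^{1/r}.$$
So (L) fails when $r\ne2$. This space embeds isometrically in $L^r[0,1]$, using Gaussian sequences on two disjoint intervals. It also embeds isometrically in the Schatten class, using two rows with disjoint supports. □

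**Remark 2.10.** For Hilbert spaces and $p=2$, assertion (c) is the zero displacement statement of [4]. Letting $r\to2$ in $\ell^2\oplus_r\ell^2$ shows that an arbitrarily small change of a Hilbert norm can destroy it.

**Remark 2.11.** Theorem 2.8 concerns all finite products. The number of sets in the counterexample depends on $E$, and we do not characterize the spaces in which the conclusion holds for a fixed number of factors. Nor do we claim that the iterates of $R$ are asymptotically regular under (L).

## 3. Application to split minimization problem

Let $E_1$ be a reflexive Banach space, and let $A:E_1\to E$ be bounded and linear. Let $h$ on $E_1$ and $h_1,\dots,h_m$ on $E$ be proper lower semicontinuous convex functions. The multiple split minimization problem asks for a minimizer $x$ of $h$ such that $Ax$ minimizes every $h_j$. We do not assume that it is solvable.

Suppose that $K=\arg\min h$ is nonempty and bounded. Then $AK$ is convex and weakly compact. For $\delta>0$ put
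$$R=\Pi_{AK}B^{\delta\partial h_m}\cdots B^{\delta\partial h_1}.$$
For $m=1$, this is an operator of the form used in [1, §3]. Recall that $I-R$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-Rz_n\to0$ imply $z=Rz$.

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth. Then*
$$\inf_{x\in K}\|Ax-RAx\|=0\tag{3.1}$$
*for every $m$ and all data as above if and only if $E$ has property (L). If $E$ has (L) and $I-R$ is demiclosed at zero, the infimum is attained.*

*Proof.* Under (L), Theorem 2.8(b) gives $z_n$ with $z_n-Rz_n\to0$. Write $Rz_n=Ax_n$ with $x_n\in K$. The sequences are bounded and $R$ is regular, so
$$Ax_n-RAx_n=Rz_n-R(Rz_n)\to0.$$
If $I-R$ is demiclosed at zero, any weak subsequential limit of $(x_n)$ attains the infimum.

If (L) fails, take $E_1=E$ and $A=I$, and let $h,h_1,\dots,h_m$ be the indicator functions of the bounded sets constructed in Theorem 2.8. Then (3.1) fails. □

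## 4. A numerical example

We illustrate the quantity $s=\lim\|Jx_n-w\|$, where $Jx_n\rightharpoonup w$, on each side of Theorem 2.8.

First let $E=\ell^2$ and $p=4$. Then (L) holds and $Jx=\|x\|^2x$. Put
$$C=\{z:z_1-6z_2=1\},\qquad C'=\{z:z_1=0,\ z_2=3\}.$$
For $n\ge3$, let $x_n=e_1+2e_n\in C$ and $y_n=3e_2+e_n\in C'$. Then
$$Jx_n=5e_1+10e_n,\qquad Jy_n=30e_2+10e_n .$$
The difference $5(e_1-6e_2)$ is normal to both sets. Hence $\Pi_{C'}x_n=y_n$ and $\Pi_Cy_n=x_n$. We have $s=10$ at both stages, in agreement with the proof of Lemma 2.1.

The weak limit $e_1$ of these fixed points of $\Pi_C\Pi_{C'}$ is not fixed. Indeed, $\Pi_{C'}e_1=3e_2$, and $Je_1-J(3e_2)=e_1-27e_2$ is not normal to $C$. So property (L) does not make the demiclosedness hypothesis of [1] automatic.

Now let $E=\ell^2\oplus_{4/3}\ell^2$ and $p=4/3$. Here (L) fails, and
$$J^{-1}(w_1,w_2)=(\|w_1\|^2w_1,\|w_2\|^2w_2).$$
Let $C=\{(2e_1+2\xi,\xi):\xi\perp e_1\}$. For $n\ge2$, define $x_n$ by $Jx_n=(e_1+1.1e_n,\,0.8e_n)$.

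The point $y_n=(2e_1+2e_n,e_n)$ lies in $C$ and satisfies $Jy_n=(e_1+e_n,e_n)$. The difference $Jx_n-Jy_n=(0.1e_n,-0.2e_n)$ is normal to $C$, so $y_n=\Pi_Cx_n$. This single projection raises $s$ from
$$(1.1^4+0.8^4)^{1/4}\approx1.170\qquad\text{to}\qquad2^{1/4}\approx1.189 .$$
Property (L) excludes such an increase.

## References

[1] M. Abbas, F. Gürsoy, Y. Ibrahim and A.R. Khan, Split variational inclusions for Bregman multivalued maximal monotone operators. *RAIRO-Oper. Res.* **55** (2021) S2417–S2431.

[2] F. Albiac and N.J. Kalton, *Topics in Banach Space Theory*. Springer (2006).

[3] V. Barbu, *Nonlinear Differential Equations of Monotone Types in Banach Spaces*. Springer (2010).

[4] H.H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular. *Proc. Amer. Math. Soc.* **131** (2003) 141–146.

[5] H.H. Bauschke, J.M. Borwein and A.S. Lewis, The method of cyclic projections for closed convex sets in Hilbert space. *Contemp. Math.* **204** (1997) 1–38.

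[6] H.H. Bauschke, V. Martín-Márquez, S.M. Moffat and X. Wang, Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular. *Fixed Point Theory Appl.* **2012** (2012) 53.

[7] N.G. de Bruijn and P. Erdős, A colour problem for infinite graphs and a problem in the theory of relations. *Indag. Math.* **13** (1951) 369–373.

[8] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8** (1994) 221–239.

[9] Y. Censor and M. Zaknoon, Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018).

[10] M. Cepedello Boiso, Approximation of Lipschitz functions by Δ-convex functions in Banach spaces. *Israel J. Math.* **106** (1998) 269–284.

[11] G. Darbo, Punti uniti in trasformazioni a codominio non compatto. *Rend. Sem. Mat. Univ. Padova* **24** (1955) 84–92.

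[12] L.G. Gubin, B.T. Polyak and E.V. Raik, The method of projections for finding the common point of convex sets. *USSR Comput. Math. Math. Phys.* **7** (1967) 1–24.

[13] V.I. Gurariĭ and N.I. Gurariĭ, Bases in uniformly convex and uniformly smooth Banach spaces. *Izv. Akad. Nauk SSSR Ser. Mat.* **35** (1971) 210–215.

[14] N.J. Kalton, M-ideals of compact operators. *Illinois J. Math.* **37** (1993) 147–169.

[15] U. Kohlenbach, A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space. *Found. Comput. Math.* **19** (2019) 83–99.

[16] P.K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact. *Proc. Amer. Math. Soc.* **93** (1985) 633–639.

[17] A. Lytchak and A. Petrunin, Cyclic projections in Hadamard spaces. arXiv:2104.09026 (2021).

[18] V. Martín-Márquez, S. Reich and S. Sabach, Bregman strongly nonexpansive operators in reflexive Banach spaces. *J. Math. Anal. Appl.* **400** (2013) 597–614.

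[19] E.J. McShane, Extension of range of functions. *Bull. Amer. Math. Soc.* **40** (1934) 837–842.

[20] A. Moudafi, Split monotone variational inclusions. *J. Optim. Theory Appl.* **150** (2011) 275–283.

[21] F. Schöpfer, T. Schuster and A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces. *Inverse Probl.* **24** (2008) 055008.

[22] C. Zălinescu, *Convex Analysis in General Vector Spaces*. World Scientific (2002).
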